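\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{{\bf1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ka}{\varkappa}
\newcommand{\oP}{\overline\Phi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The exact constant in Nagaev's third-moment inequality for infinitely divisible laws and for sums of uniformly small summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constant in the Nagaev--Bikelis non-uniform estimate in the central limit theorem under finite third moments. For infinitely divisible laws, and in particular for Poisson random sums, we show that its exact value is $1$. The same value is obtained for sums of independent random variables in which no summand carries more than a sufficiently small absolute fraction of the variance. Hence, for identically distributed summands, the constant equals $1$ and Bentkus' conjecture is true for all $n\ge n_0$, where $n_0$ depends neither on the distribution nor on the argument. The constant in the structural Nagaev--Bikelis inequality with third moments also equals $1$ once the structural parameter is large enough. The thresholds in these statements are not computed.
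\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent random variables (r.v.'s) with $\E X_k=0$, $\sigma_k^2:=\E X_k^2$ and $\E|X_k|^3<\infty$. Denote by $\Phi$ and $\ph$ the standard normal distribution function and density, and put $\oP:=1-\Phi$,
$$
S_n:=\sum_{k=1}^nX_k,\qquad B_n^2:=\sum_{k=1}^n\sigma_k^2>0,\qquad \Delta_n(x):=|\Prob(S_n<xB_n)-\Phi(x)|,
$$
$$
L_{3,n}:=\frac1{B_n^3}\sum_{k=1}^n\E|X_k|^3,\qquad T_{3,n}:=\frac1{B_n^3}\sum_{k=1}^n\sigma_k^3 .
$$
For $s\ge0$ let $K_s$ be the least constant for which
\begin{equation}\label{NB}
(1+|x|^3)\Delta_n(x)\le K_s\,(L_{3,n}+sT_{3,n}),\qquad x\in\R,
\end{equation}
holds for all such sums. For $s=0$ this is the inequality of Nagaev~\cite{Nagaev} (independent identically distributed, or i.i.d., summands) and Bikelis~\cite{Bikelis} (general case). The structural versions with $s>0$ are due to Gavrilenko, Nefedova and Shevtsova.

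The history of the constants is surveyed by Shevtsova~\cite{Shevtsova}. The upper bounds recorded there are $K_0\le21.82$ and $K_1\le18.19$, improved to $17.36$ and $15.70$ in the i.i.d. case. The last number also serves for Poisson random sums, by passage to the limit. In the other direction, Chistyakov~\cite{Chistyakov} showed that the best constant tends to $1$ if first $L_{3,n}\to0$ and then $|x|\to\infty$. Using one two-point summand, Pinelis~\cite{Pinelis} proved that $K_0>1.0135$, and Shevtsova~\cite[Theorem~2]{Shevtsova} that $K_s\ge1$ for all $s$. Bentkus~\cite{Bentkus} (see~\cite[Section~3.1]{Pinelis}) proved for $n=1$, and conjectured for all $n$ in the i.i.d. case, that
\begin{equation}\label{Bent}
|x|^3\Delta_n(x)\le L_{3,n},\qquad x\in\R .
\end{equation}

For the uniform Berry--Esseen inequality, He and Cheng~\cite{HeCheng} recently confirmed the conjectured constant for all sufficiently large $n$ in the i.i.d. case. Here we obtain the non-uniform counterpart, and we show that the lower bound $K_s\ge1$ is exact for large $s$. Both facts rest on a complete solution of the problem for infinitely divisible laws, where neither the argument nor the Lyapounov fraction is restricted.

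\section{Main results}

By Kolmogorov's formula, an infinitely divisible r.v. with zero mean and unit variance is determined by a probability measure $\nu$ on $\R$. We denote it by $S_\nu$:
$$
\log\E e^{iuS_\nu}=\int\frac{e^{iuy}-1-iuy}{y^2}\,\nu(dy),\qquad L(\nu):=\int|y|\,\nu(dy).
$$
The quantity $L(\nu)$ is the third absolute moment of the L\'evy measure. It plays the role of the Lyapounov fraction and vanishes only for the normal law.

\begin{theorem}\label{T1}
If $0<L(\nu)<\infty$, then
$$
(1+|x|^3)\,|\Prob(S_\nu<x)-\Phi(x)|<L(\nu),\qquad x\in\R .
$$
The factor $1$ in front of $L(\nu)$ cannot be decreased, even for Poisson laws.
\end{theorem}

\begin{corollary}
Let $Y_1,Y_2,\ldots$ be i.i.d. with $0<\E|Y_1|^3<\infty$, and let $N_\lambda$ be an independent Poisson r.v. with mean $\lambda>0$. Then, with the best possible constant,
$$
\bigg|\Prob\bigg(\frac{Y_1+\ldots+Y_{N_\lambda}-\lambda\E Y_1}{\sqrt{\lambda\E Y_1^2}}<x\bigg)-\Phi(x)\bigg|\le\frac{\E|Y_1|^3}{(1+|x|^3)(\E Y_1^2)^{3/2}\sqrt\lambda},\qquad x\in\R .
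$$
\end{corollary}

\begin{theorem}\label{T2}
There is an absolute constant $\eps_0>0$ such that, whenever $\max_k\sigma_k\le\eps_0B_n$,
\begin{equation}\label{one}
(1+|x|^3)\Delta_n(x)\le L_{3,n},\qquad x\in\R .
\end{equation}
\end{theorem}

\begin{corollary}\label{C2}
There is an absolute $n_0$ such that, for every $n\ge n_0$, the best constant in Nagaev's inequality for $n$ i.i.d. summands equals $1$. In particular, Bentkus' conjecture~\eqref{Bent} is true for $n\ge n_0$.
\end{corollary}

\begin{theorem}\label{T3}
There is an absolute $s_0<\infty$ such that $K_s=1$ for all $s\ge s_0$, both in the general and in the i.i.d. case.
\end{theorem}

Pinelis' example shows that some restriction on the variances in Theorem~\ref{T2}, and on $s$ in Theorem~\ref{T3}, is necessary. Our $\eps_0$, $n_0$, $s_0$ come from a compactness argument and are not explicit. We do not determine $K_0$, do not prove~\eqref{Bent} for $1<n<n_0$, and do not treat moments of order below three.

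To prove Theorem~\ref{T1} we take an extremal counterexample and vary its L\'evy measure, a device used for Rosenthal's inequality in~\cite{PinelisR}. This gives the tail of $S_\nu$ exactly at every point one jump away from the threshold. Stein's identity then shows that no infinitely divisible law has such a tail. The numerical work reduces, by monotonicity and convexity, to elementary one-variable inequalities and to finitely many evaluations specified in three tables.

\section{Proofs}

\subsection{Proof of Theorem~\ref{T1}}

For the standardized Poisson law with mean $\lambda$ and $x=(1-\lambda)/\sqrt\lambda$ we have $L=\lambda^{-1/2}$ and $\Prob(S_\nu\ge x)=1-e^{-\lambda}$. Letting $\lambda\to0$ proves the optimality.

\paragraph{Step 1. An extremal law.}
Let $\ell(z)=0.55481\ldots-0.22717\ldots\cdot z$ be the tangent to $1/(1+z^3)$ at $1.75$. Put $c_0=0.306$ and define $z_0=1.0952\ldots$ by $\ell(z_0)=c_0$. Let $C$ be the even function equal to $c_0$ on $[0,z_0]$, to $\ell$ on $[z_0,1.75]$, and to $1/(1+z^3)$ on $[1.75,\infty)$. Then $C(z)\le1/(1+|z|^3)$. Since $S_\nu$ may be replaced by $-S_\nu$, it suffices to prove that
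\begin{equation}\label{goal}
J(\nu,z):=\Prob(S_\nu\ge z)-\oP(z)-C(z)L(\nu)<0\quad\text{if }z\in\R,\ 0<L(\nu)<\infty .
\end{equation}

Suppose not. Then $\sup J$ is attained at a pair with $L(\nu)>0$. If $\sup J=0$, the counterexample itself is such a pair. If $\sup J>0$, then $z$ and $L(\nu)$ are bounded along a maximizing sequence, the measures $\nu$ are tight, and $J$ is upper semicontinuous. Fix a maximizer and write $S=S_\nu$, $L=L(\nu)$, $J=J(\nu,z)\ge0$, $L_\pm=\int y_\pm\,d\nu$.

By~\cite{KS}, the Kolmogorov distance from a standardized Poisson random sum to $\Phi$ is at most $0.3051L$. By approximation this holds for every $\nu$, so $|z|>z_0$.

If $z>0$ (the \emph{upper case}, $\epsilon=1$), put $G(y)=\Prob(S\ge z-y)$. If $z<0$ (the \emph{lower case}, $\epsilon=-1$), replace $S,z$ by $-S,-z$ and put $G(y)=\Prob(S>z-y)$. Let $A$ be the event defining $P:=G(0)$. Functions written without an argument are evaluated at $z$, so that $P=\oP+\epsilon(CL+J)$. Put
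$$
m=\frac{\oP}\ph,\quad r=-\frac{m'}m=\frac1m-z,\quad g=\frac{m''}{2m}=\frac{1-zr}2,\quad a=\frac{z\ph}2,
$$
$$
\ka=-\frac{C'}C,\quad \theta=\frac{3-z\ka}2,\quad \alpha=C(z+r-\ka).
$$
Since $m(z)=\int_0^\infty e^{-uz-u^2/2}du$, the functions $m,-m',m'',r,g$ are positive and decreasing. The inequality $m'''<0$ gives $r\ge z/(z^2+2)$ and $g\le1/(z^2+2)$. For $z\ge z_0$ we have $mg\le C$, $r<0.51$, $\ph<0.72C$ and $a<C/2$. We shall also use $|\ph'|<0.242$ and $\ph''<0.18$ on $\R$.

Multiply the L\'evy measure $\Lambda(dy)=y^{-2}\nu(dy)$ by $1+h$ on a bounded Borel set $E$ separated from zero, without compensating the added jumps. At $h=0$ the probability of $A$ has derivative $\int_E(G(y)-P)\,d\Lambda$. The centered threshold $x$, the variance $V$ and $B=\int|y|^3d\Lambda$ have derivatives $-\int_Ey\,d\Lambda$, $\int_Ey^2d\Lambda$ and $\int_E|y|^3d\Lambda$. By extremality, the probability of $A$ has the same derivative as
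$$
\oP(x/\sqrt V)+\epsilon BV^{-3/2}C(x/\sqrt V).
$$
Hence, for $\nu$-almost all $y$,
\begin{equation}\label{stat}
0\le\rho_y:=\frac{G(y)-P}y=\ph+\epsilon\ka CL+y\,e(y),\qquad e(y):=a+\epsilon C(|y|-\theta L).
\end{equation}
If $\nu\{0\}>0$, then $G$ is smooth, and~\eqref{stat} holds for $\rho_0=G'(0)$ by extremality in $z$. Since $0\le G\le1$, the support of $\nu$ is bounded.

In the lower case $CL\le\oP$. In the upper case, Cantelli's inequality and extremality in $z$ give
\begin{equation}\label{max}
CL\le D:=\frac1{1+z^2}-\oP,\qquad G(y)\le\oP(z-y)+LC(z-y)+J,\quad y\in\R .
\end{equation}

\paragraph{Step 2. Stein's identity.}
Let $S^*=S+UY$, where $U$ is uniform on $[0,1]$, $Y$ has law $\nu$, and $S,U,Y$ are independent. For Lipschitz $f$ (see~\cite{AH}),
\begin{equation}\label{stein}
\E Sf(S)=\int\E\,\frac{f(S+y)-f(S)}y\,\nu(dy)=\E f'(S^*).
\end{equation}
The first equality also holds for indicators of half-lines. Thus $\rho:=\E S\I_A=\int\rho_y\,d\nu$, and clearly $\rho\ge zP$.

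Take $f(x)=m(\max\{x,z\})$. Let $w(x)=-m'(x)=1-xm(x)$ on the half-line defining $A$, and $w=0$ elsewhere. Then~\eqref{stein} gives $P=m\rho+\E[w(S)-w(S^*)]$. In the upper case,
$$
w(S)-w(S+Uy)\le m''Uy\,\I_A\quad(y\ge0),\qquad w(S)-w(S+Uy)\le-m'\,\I(z\le S<z-y)\quad(y<0).
$$
Therefore
\begin{equation}\label{mills}
P/m\le\rho+rW_-+gL_+P,\qquad W_\pm:=\int y_\pm\rho_y\,d\nu .
\end{equation}
In the lower case the same argument gives $P/m\ge\rho-rW_+-gL_-P$. Substituting~\eqref{stat} and using $mgL\le1$, we obtain
\begin{align}
\alpha L&\le\int y\,e(y)\,d\nu+rW_-+gL_+(\oP+CL)&&\text{in the upper case},\label{up}\\
\alpha L&\le-\int y\,e(y)\,d\nu+rW_++gL_-\oP&&\text{in the lower case}.\label{low}
\end{align}

\paragraph{Step 3. The lower case.}
Let $\xi>0$ solve $\xi(\xi+a)=C\ph$. We claim that $r\rho_y-e(y)\le\xi$ for almost all $y>0$.

If $h:=-e(y)\ge0$, then $Cy\ge h+a$, so $0\le\rho_y\le\ph-h(h+a)/C$ and $h\le\xi$. The function $h+r(\ph-h(h+a)/C)$ increases on $[0,\xi]$, because $r(2\xi+a)=r\sqrt{a^2+4C\ph}<C$. This proves the claim here, and also shows that $r\ph\le\xi$. If $e(y)>0$, then $y<(a+\theta\oP)/C<1$, and $r\rho_y-e(y)\le r\ph\le\xi$.

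Since $\int y_-^2d\nu\ge L_-^2$, inequality~\eqref{low} yields
\begin{equation}\label{low2}
B_+L_++L_-(B_--\theta CL+CL_-)\le0,\qquad B_+:=\alpha-\xi,\quad B_-:=\alpha-a-g\oP .
\end{equation}
We have $B_+>0$, $B_->(\theta-1)_+\oP$ and $B_++B_->\theta\oP$. For $z\le1.75$ this follows from Table~\ref{tab1} and $\theta<1.1$. For $z\ge1.75$ we have $\alpha\ge0.7C$, $\xi\le0.6C$ and $\theta\oP\le0.07C$, while $B_-=C(z-\tau)\ge0.19C$ with the decreasing function $\tau$ of Step~5.

The bracket in~\eqref{low2} is therefore positive if $CL_-\ge B_+$, and it always exceeds $-CL_+$. In both situations the left-hand side of~\eqref{low2} is positive, a contradiction. From now on we are in the upper case.

\begin{table}[h]
\centering
\begin{tabular}{||c||c|c|c|c|c|c|c|c||}
\hline
$z'$&$z_0$&1.12&1.2&1.3&1.4&1.5&1.6&1.68\\
$z''$&1.12&1.2&1.3&1.4&1.5&1.6&1.68&1.75\\\hline
$B_+\ge$&0.053&0.047&0.047&0.046&0.041&0.031&0.024&0.013\\
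$B_-\ge$&0.109&0.100&0.091&0.081&0.068&0.051&0.037&0.022\\
$\theta\oP\le$&0.150&0.142&0.118&0.091&0.067&0.048&0.031&0.019\\\hline
$A_+\ge$&0.006&0.002&0.011&0.021&0.025&0.018&0.037&0.022\\
$A_-\ge$&0.06&0.05&0.07&0.07&0.06&0.04&0.03&0.01\\\hline
\end{tabular}
\caption{Bounds for Steps 3 and 4 on the intervals $[z',z'']$. Each of the decreasing functions $\alpha,a,\ph,\oP,C,D,r,g,\theta$ is replaced by its least favourable endpoint value.}
\label{tab1}
\end{table}

\paragraph{Step 4. The range $z\le1.75$.}
Here $C(z-y)\le C+\ka Cy$ for $y>0$. By~\eqref{stat}, \eqref{max} and Taylor's formula, $e(y)\le\min\{0.121,\,a+0.03y\}$ for almost all $y>0$. Hence
$$
e(y)-a\le\chi:=\min\Big\{0.121-a,\ \frac{0.03\,\theta CL}{C-0.03}\Big\}.
$$
Also $\int|y|(e(y)-a)\,d\nu\ge(1-\theta)CL^2$, and so
$$
\int y\,e(y)\,d\nu\le a(L_+-L_-)+2\chi L_++(\theta-1)CL^2 .
$$
For $y<0$, \eqref{stat} gives
\begin{equation}\label{neg}
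\rho_y\le\ph+\ka CL+C(\theta L)^2/4 .
\end{equation}
Thus~\eqref{up} implies $A_+L_++A_-L_-\le0$, where
$$
A_+=\alpha-a-g\oP-2\chi-(g+\theta-1)CL,\qquad
A_-=\alpha+a-r\Big(\ph+\frac{|\ell'|D}C+\frac{\theta^2D^2}{4C}\Big)-(\theta-1)_+D .
$$
Use the first expression for $\chi$ on the first five intervals of Table~\ref{tab1}, and the second on the others. The resulting bounds for $A_+$ are linear in $CL\in[0,D]$. The table shows that $A_\pm>0$, a contradiction.

\paragraph{Step 5. The largest jump.}
From now on $z\ge1.75$, so $\ka=3z^2C$, $\theta=\frac32C$, $CL\le\frac14$ and $L\le z$. Put
$$
\tau=\ka-r+\frac{a+g\oP}C=\ka-r+\tfrac12(1+z^2)(1+z^3)\oP .
$$
This function decreases. Indeed, $z^2\ka'\le-1.33$ and $-r'=2g-r^2\le z^{-2}$, while the derivative of the last term is below $0.09$ on $[1.75,1.85]$ and negative afterwards.

Let $v$ be the $\nu$-essential supremum of $y_+$, and put $t=z-v$. Inequalities~\eqref{up}, \eqref{neg} and $r\ph\le a$ give
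\begin{equation}\label{jump}
L_-\big[z+r-\ka-0.02-(\theta+r\ka)L+L_-\big]\le L_+\delta,\qquad\delta:=\tau+(g-\theta)_+L-t .
\end{equation}
If $\delta<0$, then $L_+\le v<z+r-\ka$. Since $\theta+r\ka<0.82$ and $z+r-\ka>0.7$, the bracket is then positive, which is impossible. Consequently
\begin{equation}\label{t}
t\le\tau+(g-\theta)_+L .
\end{equation}
On an interval $[z',z'']$ we bound the right-hand side by $\tau(z')+(g(z')-\theta(z''))_+L$. In every row of Table~\ref{tab2} this gives $t\le t_0$ if $L\le L_1$, and $t\le t_0+0.05$ in any case. For $z\ge2.8$ we have $g-\theta<0.04$, whence $t\le0.4z$. For $z\ge3.6$ we have $t\le0.623+L/(z^2+2)$. In particular, $v>0$.

Define
$$
q_0=\oP+\ph v+av^2+Cv^3,\qquad q=1+\ka v-\theta v^2,\qquad q_1=Cq,\qquad N=q_0-\oP(t).
$$
By~\eqref{stat}, the monotonicity of $G$, and~\eqref{max},
\begin{equation}\label{Q}
Q:=\Prob(S\ge t)\ge q_0+Lq_1+J,\qquad N\le L(C(t)-q_1)\le L(c_0-q_1).
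\end{equation}
From $Q\le1$ we get $v<z+\frac12<z^2$. On $[0,z^2]$ the function $q$ increases in $v$. Also $t>0$ whenever $qL>1$. Put $R=\E S\I(S\ge t)$. Then
\begin{equation}\label{R}
tQ+vP\le R\le\sqrt{Q(1-Q)}\le\tfrac12 .
\end{equation}

We need the following monotonicity properties.

(i) For fixed $t\ge0.72$, $q_0$ increases in $z$. Its derivative is $v^2(C(3-\ka v)-\ph''/2)$, where $3-\ka v\ge3t/z$ and $z\ph''/C\le z^6\ph<4.3$.

(ii) For $v\le z$, $q_1$ and $q_1-C$ decrease in $z$ for fixed $v$, and $q_1$ decreases in $z$ for fixed $t$. This follows from $C''\ge3C|C'|z$.

(iii) For $z\le2.8$, $N/v^2$ is positive and increasing in $v$, and $N$ decreases in $z$ for fixed $v\le z$. Indeed, $N=\frac12\int_0^v(v-u)^2(6C(z)-\ph''(z-u))\,du$, where $6C>0.26$, $6C'<-0.26$, and $\ph'''>-0.15$ on $[0,\infty)$.

\paragraph{Step 6. The bound $L<\max\{1.4,\,z/2\}$.}
Assume the contrary; then $t>0$. Put $\omega=t/z$.

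First let $\omega\le0.2$. Apply $(x+y)^2\ge6xy-3y^2$ in~\eqref{R} with $x=tQ$ and $y=vCz/2$. As $Q\ge Cv^3$, this gives $1-Q\ge C(3ztv-3z^2/(4v))$. By~\eqref{Q}, $1-Q\le C(1+t^3+3ztv-qL)$. Hence
$$
qL\le1+t^3+\tfrac{15}{16}z .
$$
But $q\ge2.56$, $2.86$, $2.96$ for $z\ge1.75$, $2.4$, $2.8$ respectively, and $t\le0.87$ for $z\ge3.6$. So the inequality fails on each of $[1.75,2.4]$, $[2.4,2.8]$, $[2.8,3.6]$, $[3.6,\infty)$.

For $\omega\ge0.2$ we use
\begin{equation}\label{amgm}
R^2\ge\big(Ctv^3+CL(tq+v)\big)^2\ge4(z^3C)^2\,\frac Lz\,\omega(1-\omega)^3(\omega q+1-\omega).
\end{equation}
If $z\ge2.8$, then $z^3C\ge0.956$ and $q\ge1+2.86(1-\omega)-0.52(1-\omega)^2$. The resulting lower bound is log-concave in $\omega$ and exceeds $1/4$ at $\omega=0.2$ and $\omega=0.4$, contrary to~\eqref{R}.

If $z\le2.8$, then
$$
R\ge F(v):=z(\oP+1.4C)+(z-v)p(v),\qquad p(v)=(\ph+1.4\ka C)v+(a-1.4\theta C)v^2+Cv^3 .
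$$
The coefficients of $p$ are positive. Thus $v^2(\log p)''$ is the variance minus the mean of a law on $\{1,2,3\}$, and $p$ is log-concave. It therefore suffices to show $F>1/2$ at $v=0.8z$ and at $v=z'-t_0-0.05$, in the notation of Table~\ref{tab2}.

At the first point, \eqref{amgm} with $L=1.4$ gives $F^2>0.255$, on $[1.75,2.4]$ and $[2.4,2.8]$ separately. At the second, replace $z-v$ by $t_0+0.05$ and evaluate the other terms at $z''$. This gives $F>0.504$ in every row, and the bound on $L$ follows.

\begin{table}[h]
\centering
\begin{tabular}{||c|c||c||c|c|c||c|c|c||c||}
\hline
$z'$&$z''$&$t_0$&$L_1$&$v_1$&$b_1$&$L_2$&$v_2$&$b_2$&$M\ge$\\\hline
1.75&1.80&1.560&0.14&0.75&1.65&0.55&0.90&$1.35^*$&0.03\\
1.80&1.85&1.550&0.14&0.75&1.65&0.55&0.90&$1.35^*$&0.03\\
1.85&1.90&1.535&0.14&0.75&1.65&0.55&0.90&$1.35^*$&0.03\\
1.9&2.0&1.515&0.17&0.85&1.60&0.60&1.05&$1.30^*$&0.06\\
2.0&2.1&1.475&0.24&0.95&1.55&0.58&1.20&$1.25^*$&0.08\\
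2.1&2.2&1.425&0.31&1.10&1.45&0.67&1.35&$1.15^*$&0.09\\
2.2&2.3&1.370&0.37&1.25&1.35&0.75&1.50&$1.10^*$&0.08\\
2.3&2.4&1.315&0.43&1.40&1.30&0.80&1.62&1.10&0.07\\
2.4&2.5&1.255&0.49&1.50&1.25&0.80&1.77&1.05&0.07\\
2.5&2.6&1.190&0.54&1.65&1.20&0.87&1.90&1.00&0.06\\
2.6&2.7&1.130&0.58&1.80&1.15&0.93&2.05&0.95&0.03\\
2.7&2.8&1.065&0.62&1.90&1.10&0.91&2.18&0.95&0.02\\\hline
\end{tabular}
\caption{Parameters for Steps 5--7, with $L_3=1.4$. The last column bounds from below the four values $M_i(L_i)$, $M_i(L_{i+1})$, $i=1,2$, of the functions~\eqref{M}.}
\label{tab2}
\end{table}

\paragraph{Step 7. The range $1.75\le z\le2.8$.}
Fix the row of Table~\ref{tab2} containing $z$. We first locate $L$ and $v$.

Suppose $L\le L_1$, so that $t\le t_0$. Let $z_\times$ be the point where $\ell$ meets the tangent to $C$ at $z$. By~\eqref{Q},
$$
\frac N{v^2}\le L\,\frac{\ell(t)-q_1}{v^2}=L\Big(\theta C+(C'-\ell')\,\frac{v-z+z_\times}{v^2}\Big).
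$$
The right-hand side decreases in $v$ when $z+t\le2z_\times$. This covers $t\le t_0$, since $z_\times\ge1.75$, $1.82$, $1.94$ for $z\ge1.75$, $1.9$, $2.2$ respectively. By (i)--(iii),
$$
N\big|_{z=z',\,t=t_0}\le L_1\big(\ell(t_0)-q_1\big|_{z=z'',\,t=t_0}\big),
$$
which is false in every row. Thus $L\in[L_i,L_{i+1}]$ with $i=1$ or $2$. In every row $N>L_{i+1}(c_0-q_1)$ at $z=z''$, $v=v_i$. By~\eqref{Q}, (ii) and (iii), it follows that $v\le v_i$.

Next we bound $\rho$ from above. Let $\psi(u)=\log\E e^{uS}$ and apply~\eqref{stein} to $f(x)=e^{u\min\{x,z\}}$, $u>0$. We have
$$
\E\,\frac{f(S+y)-f(S)}y\le\frac{e^{uy}-1}y\,\E e^{uS}\I(S<z)+e^{uz}(1-e^{-uy_-})\rho_y .
$$
Integration with respect to $\nu$ gives
$$
e^{uz-\psi(u)}\int e^{-uy_-}\rho_y\,d\nu\le-\frac d{du}\,\E e^{uS-\psi(u)}\I(S<z).
$$
Integrating over $u>0$ and using Jensen's inequality, we get
\begin{equation}\label{norm}
\rho\int_0^\infty e^{u(z-W_-/\rho)-\psi(u)}du\le1-P .
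\end{equation}

Let $b=b_i$, and let $\Theta$ be the sum of two independent r.v.'s uniform on $[0,b]$. Its entropy is $\frac12+\log b$, and $\E\psi(\Theta)=\frac7{12}b^2+\int yk(y)\,d\nu$, where
$$
k(y)=\frac1{y^3}\bigg[\Big(\frac{e^{by}-1}{by}\Big)^2-1-by-\frac7{12}b^2y^2\bigg]=\frac12\int_0^1(1-u)^2\,\E\Theta^3e^{uy\Theta}du .
$$
The function $k$ increases, and $k(y)\ge\frac14b^3e^{31by/90}$ by Jensen's inequality.

In the present range $a\ge\theta CL$. So for almost all $y<0$, \eqref{stat} gives $\rho_y\le\ph+\ka CL$ and $y^2\le\ph/C+\ka L<1.61^2$, whence $k(y)\ge b^3/10$. Moreover, $W_-/\rho\le\beta L_-$, where $\beta$ is the value of $(\ph+\ka CL)/(z(\oP+CL))$ at $z=z'$, $L=L_i$. Indeed, this ratio is a weighted mean of the decreasing functions $1/(zm)>\ka/z$, and the weight of the first decreases in $z$ and $L$. Jensen's inequality with respect to the law of $\Theta$ now turns~\eqref{norm} into
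\begin{equation}\label{norm2}
\log\frac\rho{1-P}+\frac12+\log b+bz-\frac7{12}b^2\le L_+k(v_i)+L_-\Big(b\beta-\frac{b^3}{10}\Big).
\end{equation}

By~\eqref{mills}, $P(1-mgL)/m\le\rho\,e^{r\beta L_-}$. Also $\log\frac{1-mgL}{1-P}\ge P-mgL$. On $[z',z'']$ the function $\ph e^{bz}$ decreases and $Ce^{bz}/m$ increases. Hence~\eqref{norm2} implies $M_i(L)\le0$, where
\begin{equation}\label{M}
M_i(L)=\log\big(h_0e^{b(z''-z')}+h_1L\big)+\oP(z'')+L\big(C(z'')-h_2\big)+\frac12+\log b+bz'-\frac7{12}b^2,
\end{equation}
$$
h_0=\ph(z''),\qquad h_1=\frac{C(z')}{m(z')},\qquad h_2=\frac{m''(z')}2+\max\Big\{k(v_i),\ (b+r(z'))\beta-\frac{b^3}{10}\Big\}.
$$
For the entries marked with an asterisk we use $\rho\ge zP$ instead of~\eqref{mills}. There $z\oP e^{bz}$ decreases and $zCe^{bz}$ increases, and we obtain $M_i(L)\le0$ with
$$
h_0=z''\oP(z''),\qquad h_1=z'C(z'),\qquad h_2=\max\{k(v_i),\ b\beta-b^3/10\}.
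$$
But $M_i$ is concave, and by Table~\ref{tab2} it is positive at both ends of $[L_i,L_{i+1}]$. This is a contradiction.

\paragraph{Step 8. The range $z\ge2.8$.}
Here $L<z/2$. We first show that
\begin{equation}\label{Psi}
\Psi:=t+vP-1.7(1-Q)>0 .
\end{equation}

Let $z\le3.6$. In the notation of Table~\ref{tab3}, \eqref{t} gives $t\le t_0$. The inequality $1.7q_1+vC\ge H(c_0-q_1)$ holds at $z=z''$, $t=t_0$. It persists for smaller $z$ and $t$, which increase both $q_1$ and $vC$. By~\eqref{Q},
$$
\Psi\ge\Psi_0(v):=t+1.7(q_0-1)+HN .
$$
The function $\Psi_0$ is convex for $v\ge z-t_0$, since $6Cv>0.2$ there. Its derivative is
$$
\Psi_0'=(1.7+H)\big(\ph(z)(1+zv)+3Cv^2\big)-H\ph(t)-1 .
$$
For $t=t_0$, the value $\Psi_0$ is least at $z'$ by (i), the term $\ph(z)(1+zv)$ is least at $z''$, and $Cv^2$ is unimodal in $z$. This yields the bounds in Table~\ref{tab3}, and~\eqref{Psi} follows.

\begin{table}[h]
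\centering
\begin{tabular}{||c|c||c|c||c|c||}
\hline
$z'$&$z''$&$t_0$&$H$&$\Psi_0\ge$&$\Psi_0'\ge$\\\hline
2.80&2.90&1.025&1.24&0.003&0.02\\
2.90&3.00&0.970&1.14&0.013&0.05\\
3.00&3.15&0.920&0.99&0.012&0.04\\
3.15&3.35&0.850&0.84&0.019&0.03\\
3.35&3.60&0.770&0.69&0.029&0.01\\\hline
\end{tabular}
\caption{Lower bounds for $\Psi_0$ and $\Psi_0'$ at $t=t_0$ on the intervals $[z',z'']$.}
\label{tab3}
\end{table}

Let $z\ge3.6$. Then $-\frac12<t\le0.75$, $v\ge2.85$ and $q\ge3.06$. Also $c_0L\ge Cv^3-\oP(t)\ge0.259$, the least value being taken at $z=3.6$, $t=0.75$. So $L\ge0.846$ and $t>0$. By~\eqref{Q},
$$
\Psi/C\ge(5.1z-1.7t)t^2-(5.1z^2-z^3-1)t+L(v+1.7q)-1.7\ge17t^2-18.44t+5.1>0 .
$$

By~\eqref{R} and~\eqref{Psi}, $R>(1.7-t)(1-Q)$. In particular, $R>0$ and $Q<1$. Put $\pi(y)=\Prob(t\le S<t+|y|)$ and $\Pi=\int_{y<0}\pi\,d\nu$. Identity~\eqref{stein} for $f(x)=\min\{x-t,0\}$ gives
$$
\frac{R^2}{1-Q}+tR\le\E S(S-t)\I(S<t)=\Prob(S^*<t)\le1-Q+\Pi .
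$$
Dividing by $R$, we get
\begin{equation}\label{last}
\Pi/R>1.7-\frac1{1.7-t}.
\end{equation}
On the other hand, \eqref{stein} for an indicator gives $R\ge\int_{y<0}\pi(y)|y|^{-1}d\nu$. We use this in two ways.

First, \eqref{stat} and~\eqref{max} at $y=-u<0$ give
$$
Cu^3\le\theta CLu^2+L\big(C(z+u)-C-C'u\big).
$$
With $x=u/z$, the last bracket is at most $C((1+x)^{-3}-1+3x)\le6Cx^2/(1+5x/3)$. Hence $u\le0.092+3/(2.8+5u/3)$, so $u<0.82$. Thus $\Pi\le0.82R$, and~\eqref{last} forces $t>0.56$.

Second, the Cauchy--Schwarz inequality gives $\Pi^2\le RQL_-\le R^2L_-/t$. The bracket in~\eqref{jump} is at least $z-1.29\ge1.078L$, so $L_-\le L\delta/(1.078L+\delta)$. Here either $L\le1.8$ and $\delta\le1.025-t$, or $\delta\le0.75-t$. In both cases, for $0.56\le t\le1.025$,
$$
L_-\le\frac{1.8(1.025-t)}{2.965-t}<0.762-0.7t<t\Big(1.7-\frac1{1.7-t}\Big)^2 .
$$
This contradicts~\eqref{last}, and~\eqref{goal} is proved. \qed

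\subsection{Two lemmas for finite sums}

Let $B_n=1$, $S=S_n$, $L=L_{3,n}$, and let $\mu$ be the sum of the laws of the $X_k$. The lemmas treat the two regimes that escape compactness: large $x$ and small $L$.

\begin{lemma}\label{L1}
There is an absolute $x_0$ such that $(1+|x|^3)\Delta_n(x)\le L+1$ for $|x|\ge x_0$. If $\max_k\sigma_k\le0.1$, then~\eqref{one} holds for $|x|\ge x_0$.
\end{lemma}

\begin{proof}
Let $x$ be large and positive. By Cantelli's inequality we may assume $L\le x$. We use a bound of Chen and Shao~\cite[Proposition~8.1]{CGS}: for $\overline S=\sum_kX_k\I(X_k\le1)$ and $x\ge2$,
$$
|\Prob(\overline S\le x)-\Phi(x)|\le cLe^{-x/2}
$$
with an absolute constant $c$. As $S\ge\overline S$, this settles the deviation $\oP(x)-\Prob(S>x)$.

By Bennett's inequality, $\Prob\big(\sum_{j\ne k}\min\{X_j,x/4\}\ge3x/4\big)=O(x^{-6})$. Split the event $S\ge x$ according to whether $\max_kX_k$ is at most $1$, lies in $(1,x/4]$, or exceeds $x/4$. Since $\mu(1,\infty)\le L$, this gives
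\begin{equation}\label{big}
\Prob(S\ge x)-\oP(x)\le\frac1{x^3}\int_{y>x/4}h(y)y^3d\mu+O(Lx^{-6}),\qquad h(y):=\frac{x^3}{y^3}\max_k\Prob(S-X_k\ge x-y).
\end{equation}
Put $t=x-y$ and $I=(x-1,1.01x]$. The probability in $h$ is at most $1/(1+t_+^2)$. So for large $x$,
$$
h\le1+13x^{-2}\ \text{ always},\qquad h\le0.98\ \text{ if }y\notin I,\qquad h\le1-x^{-2}\ \text{ if }t\notin\Big[-\frac1{2x},\frac4x\Big].
$$
The first bound proves the first assertion. The first two prove~\eqref{one} if $\int_{y\notin I}|y|^3d\mu\ge1000Lx^{-2}$.

In the remaining case $\int_{y\notin I}|y|^3d\mu=O(1/x)$. Fix $k$, let $-1/(2x)\le t\le4/x$, and put $d=\sum_{j\ne k}\E X_j^2\I(X_j\in I)$. Condition on the event that $X_j\notin I$ for all $j\ne k$, which has probability $1-O(x^{-2})$. Then $S-X_k$ is a sum of independent r.v.'s with mean in $[-2/x,-d/(1.01x)]$ and variance $V=1-\sigma_k^2-d+O(x^{-2})$. The sum of their third absolute central moments is $O(1/x)$.

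If $V\ge0.01$, the Berry--Esseen inequality gives $\Prob(S-X_k<t)\ge1/4$. Otherwise $d\ge0.97$, so $t$ exceeds the conditional mean by at least $0.46/x$. Cantelli's inequality then gives $\Prob(S-X_k<t)\ge18x^{-2}$. Hence $h\le1-x^{-2}$ everywhere, and~\eqref{big} implies~\eqref{one}. Negative $x$ are treated by symmetry.
\end{proof}

\begin{lemma}\label{L2}
For every $x_0$ there is $L_0>0$ such that~\eqref{one} holds for $|x|\le x_0$ and $L\le L_0$.
\end{lemma}

\begin{proof}
Let $f$ be the characteristic function of $S$, and put $T=3/L$. By Prawitz's inequality~\cite{Prawitz} (see~\cite[(2.2), (2.7)]{Pinelis}), $\Prob(S<x)$ lies between the two numbers
$$
\frac12+\frac i{2\pi}\,\mathrm{p.v.}\!\int_{-T}^Te^{-iux}\mathcal M\Big(\pm\frac uT\Big)f(u)\frac{du}u,\qquad\mathcal M(u)=(1-|u|)\pi u(\cot\pi u-i)+|u| .
$$
On $[-1,1]$ we have $\mathcal M(u)=1-i\pi u+O(u^2)$.

Let $Z_k$ be the symmetrization of $X_k$, so that $\E|Z_k|^3\le4\E|X_k|^3$. For $|u|\le T$, the mean of $|uy|$ under the probability measure $\frac12\sum_ky^2\Prob(Z_k\in dy)$ is at most $6$. So the set $|uy|\le6.2<2\pi$ has measure at least $1/31$, and
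$$
|f(u)|^2\le\exp\Big(-\sum_k\E(1-\cos uZ_k)\Big)\le e^{-cu^2},\qquad|u|\le T,
$$
with an absolute $c>0$. Since $\sum_k\sigma_k^4\le L^{4/3}$, for $|u|\le L^{-1/3}$ we have
$$
f(u)=e^{-u^2/2}\Big(1+\int\big(e^{iuy}-1-iuy+\tfrac12u^2y^2\big)d\mu+O\big(L^{4/3}(u^4+u^6)\big)\Big).
$$
Fourier inversion now gives, uniformly in $x$,
$$
\Delta_n(x)\le L\Big(\sup_y|\gamma(x,y)|+\frac\pi3\ph(x)\Big)+O(L^{4/3}),\qquad\gamma(x,y):=\frac12\int_0^1(1-u)^2\ph''(x-uy)\,du .
$$
The function $\gamma$ is Lipschitz in $x$ and vanishes as $|y|\to\infty$. It therefore remains to check that $|\gamma(x,y)|+\frac\pi3\ph(x)<1/(1+x^3)$ for $x\ge0$.

For $x\le1.7$, use $|\gamma|\le\ph(0)/6$ and $(1+x^3)\ph(x)<0.568$.

For $1.7\le x\le2.9$, note that $6\gamma$ is an average of the quotients $(\ph'(x)-\ph'(w))/(x-w)$. They are below $0.18$. They are at least $-\ph(x)$ for $w\ge0$, and at least $-(0.16+|w|\ph(w))/(1.7+|w|)>-0.18$ for $w<0$. So $|\gamma|\le0.03$, and $(1+x^3)(0.03+\frac\pi3\ph(x))<1$ on this interval.

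For $x\ge2.9$ we have $1/(1+x^3)-\frac\pi3\ph(x)\ge(x+\frac14)^{-3}$. If $y\le1$, then $0<\gamma\le\ph''(x-1)/6<(x+\frac14)^{-3}$. If $y>1$, Taylor's formula gives
$$
-(x+\tfrac14)^{-3}<-\oP(x)-(1+x/2)\ph(x)\le\gamma\le\oP(t)/y^3,\qquad t=x-y .
$$
So we need $\oP(t)^{1/3}<(x-t)/(x+\frac14)$. This is clear for $t\le-\frac14$. For larger $t$ the worst case is $x=\max\{2.9,t+1\}$. There the inequality holds at $t=1.9$, and it extends to both sides because $|(\oP^{1/3})'|<0.28$ and $(t+\frac54)^3\oP(t)$ decreases for $t\ge1.9$.
\end{proof}

\subsection{Proofs of Theorem~\ref{T2}, Corollary~\ref{C2} and Theorem~\ref{T3}}

Suppose Theorem~\ref{T2} is false. After a change of sign if necessary, there are normalized sums $S^{(j)}$ with $\max_k\sigma_k\to0$ and Lyapounov fractions $L^{(j)}$, and points $x_j$, such that
$$
\Prob(S^{(j)}\ge x_j)-\oP(x_j)>L^{(j)}/(1+|x_j|^3).
$$
By Lemma~\ref{L1} the $x_j$ are bounded, and hence so are the $L^{(j)}$. By Lemma~\ref{L2} the $L^{(j)}$ are bounded away from zero.

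The probability measures $y^2\mu^{(j)}(dy)$ have first absolute moments $L^{(j)}$, so they are tight. Along a subsequence they converge weakly to some $\nu$, while $x_j\to x$ and $L^{(j)}\to L^\infty>0$, with $L(\nu)\le L^\infty$. Since $\max_k\sigma_k\to0$, the sums converge in law to $S_\nu$. Therefore
$$
\Prob(S_\nu\ge x)-\oP(x)\ge L^\infty/(1+|x|^3)>0 .
$$
In particular $L(\nu)>0$, and this contradicts~\eqref{goal}. Theorem~\ref{T2} is proved.

The upper bound in Corollary~\ref{C2} follows for $n\ge\eps_0^{-2}$. For the lower bound, take $n$ centered Bernoulli r.v.'s with parameter $p$ and $xB_n=1-np$. As $p\to0$, we have $\Delta_n(x)\sim np$ and $x\sim L_{3,n}\sim(np)^{-1/2}$, so the ratio of the two sides of~\eqref{one} tends to $1$.

The same example gives $K_s\ge1$, as in~\cite{Shevtsova}. If $\max_k\sigma_k\le\eps_0B_n$, then~\eqref{NB} holds with constant $1$ by Theorem~\ref{T2}. Otherwise $T_{3,n}>\eps_0^3$, and Lemma~\ref{L1} gives
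$$
(1+|x|^3)\Delta_n(x)\le L_{3,n}+1+x_0^3\le L_{3,n}+s_0T_{3,n},\qquad s_0:=(1+x_0^3)\,\eps_0^{-3},
$$
for all $x$. This proves Theorem~\ref{T3}. \qed

\begin{thebibliography}{99}
\bibitem{AH} B.~Arras, C.~Houdr\'e, \emph{On Stein's Method for Infinitely Divisible Laws with Finite First Moment}, Springer, 2019.
\bibitem{Bentkus} V.~Bentkus, On the asymptotical behavior of the constant in the Berry--Esseen inequality, \emph{J. Theoret. Probab.} \textbf{7} (1994), 211--224.
\bibitem{Bikelis} A.~Bikelis, Estimates of the remainder term in the central limit theorem, \emph{Litovsk. Mat. Sb.} \textbf{6} (1966), 323--346.
\bibitem{CGS} L.\,H.\,Y.~Chen, L.~Goldstein, Q.-M.~Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.
\bibitem{Chistyakov} G.\,P.~Chistyakov, On a problem of A.\,N.~Kolmogorov, \emph{Zap. Nauchn. Sem. LOMI} \textbf{184} (1990), 289--319.
\bibitem{HeCheng} H.~He, G.~Cheng, The Berry--Esseen constant conjecture is eventually true, arXiv:2609.06358 (2026).
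\bibitem{KS} V.~Korolev, I.~Shevtsova, An improvement of the Berry--Esseen inequality with applications to Poisson and mixed Poisson random sums, \emph{Scand. Actuar. J.} (2012), no.~2, 81--105.
\bibitem{Nagaev} S.\,V.~Nagaev, Some limit theorems for large deviations, \emph{Theory Probab. Appl.} \textbf{10} (1965), 214--235.
\bibitem{Pinelis} I.~Pinelis, On the nonuniform Berry--Esseen bound, arXiv:1301.2828 (2013).
\bibitem{PinelisR} I.~Pinelis, Exact Rosenthal-type bounds, \emph{Ann. Probab.} \textbf{43} (2015), 2511--2544.
\bibitem{Prawitz} H.~Prawitz, Limits for a distribution, if the characteristic function is given in a finite domain, \emph{Skand. Aktuarietidskr.} (1972), 138--154.
\bibitem{Shevtsova} I.\,G.~Shevtsova, Lower bounds for the constants in non-uniform estimates of the rate of convergence in the CLT, arXiv preprint (January 2020).
\end{thebibliography}

\end{document}
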